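\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dt}{\Delta^\diamond}

\begin{document}

\title{A Short Proof of Consistency for Differential Graph Learning From Time-Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difference of the inverse power spectral densities of two Gaussian time series can be estimated by minimizing a group-penalized D-trace loss. Tugnait (2025) bounded the Frobenius error of this estimator for the lasso and the linearized log-sum penalties, using restricted strong convexity and the theory of decomposable regularizers. We give a short, self-contained proof that uses neither. The sample loss is compared with the population loss once, on a ball in the group norm, and convexity keeps every minimizer inside that ball. The only probabilistic input is a Chernoff bound for exponential random variables. The proof halves the error constant, permits a tuning parameter eight times smaller, and removes a factor $M^2$ from the required number of samples per frequency band, where $M$ is the number of bands.
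\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{wo} components of a stationary Gaussian time series are conditionally independent, given the others, exactly when the corresponding entry of the inverse power spectral density (PSD) is zero at all frequencies \cite{Dahlhaus}. For two series with PSDs $S_x(f)$ and $S_y(f)$, the support of $S_y^{-1}(f)-S_x^{-1}(f)$ therefore records where their conditional dependencies differ. This support is called the differential graph.

Tugnait \cite{Tugnait25} estimates the difference directly, at $M$ frequencies jointly, with a penalty that groups each matrix entry across frequencies. The main result \cite[Theorem 1]{Tugnait25} is a high-probability bound on the Frobenius error, from which graph recovery follows. Our purpose is to prove this theorem by elementary means.

\subsection{Related Work}
The D-trace loss is due to Zhang and Zou \cite{ZhangZou} and was adapted to differential graphs in \cite{Yuan}. The proof in \cite{Tugnait25} rewrites the problem in real coordinates, computes a dual norm and a subspace compatibility constant, and establishes five lemmas. It also imports a cone lemma and an error theorem from Negahban et al.\ \cite{Negahban}, and a tail bound from \cite{Tugnait22}. The framework of \cite{Negahban} is likewise used for functional and multi-attribute differential graphs \cite{FuDGE,Tugnait24}. Hellstern et al.\ analyze a single-frequency estimator in real coordinates, with separate gradient and Hessian bounds \cite{Hellstern24}, and develop inference for it in \cite{Hellstern26}.

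For a quadratic loss, the argument behind \cite{Negahban} can be written out directly; see \cite[Appendix D]{Zhao26} for a recent instance. This is the shortest route that we know to have been used for such estimators. One bounds the gradient at the true parameter, deduces that the error lies in a cone, and then shows that the sample loss is curved on that cone, for example as in \cite[Sec.\ 10.1]{vdGB}.

We use two other known devices. Localizing a penalized estimator to an $\ell_1$ ball by convexity is due to van de Geer \cite{vdG}, whose work is the closest in method to ours. A related argument on a Frobenius sphere appears in \cite{Rothman}. Reducing sample covariances to sample variances by polarization is familiar from \cite{BickelLevina,Ravikumar}, and is applied to periodograms in \cite{Sun}.

\subsection{Our Contributions}
We observe that, near the true parameter, the entire sampling error of the D-trace loss is absorbed by the penalty. This follows from one coefficientwise estimate, which takes the place of the gradient bound, the cone condition and the restricted curvature bound. Curvature is needed only for the population loss, where it is immediate. We work with complex matrices throughout, so no real embedding is required, and the tail bound reduces to one for exponential variables.

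The complete proof consists of two short lemmas and invokes no result from the works cited above. It gives \cite[Theorem 1]{Tugnait25} with weaker hypotheses and a stronger conclusion (Remark 1), and it also shows that a minimizer exists.

\subsection{Notation and Outline}
We write $[p]=\{1,\dots,p\}$ and $\iota=\sqrt{-1}$, and $e_i$ is the $i$th unit vector. For a matrix $A$, $A^*$ is its conjugate, $A^H$ its conjugate transpose, $\|A\|_\infty=\max_{i,j}|A_{ij}|$, and $\phi_{\min}(A)$ is its least eigenvalue. The Euclidean norm of a vector is $\|\cdot\|$. For a tuple $X=(X_1,\dots,X_M)$ of complex $p\times p$ matrices, let $X^{(ij)}=([X_1]_{ij},\dots,[X_M]_{ij})\in\mathbb{C}^M$, and define the Frobenius and group norms by
\[
 \|X\|_F^2=\sum_{i,j=1}^p\|X^{(ij)}\|^2,\qquad \|X\|_g=\sum_{i,j=1}^p\|X^{(ij)}\| .
\]

Secs.\ \ref{SM} and \ref{PL} describe the model and the estimator. Sec.\ \ref{TA} states Theorems 1 and 2, which are proved in Appendix \ref{appA}. Appendix \ref{appB} concerns the modeling of the Fourier transforms and is not used in those proofs.

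\section{System Model}\label{SM}
\subsection{Problem Formulation}
We observe two independent time series $x(t),y(t)\in\mathbb{R}^p$ for $t\in[n]$. Fix an integer $m_t>0$, and put $K=2m_t+1$ and $M=\lfloor(n/2-m_t-1)/K\rfloor$. The $k$th frequency band, $k\in[M]$, consists of
\[
 f_{k,\ell}=\big((k-1)K+m_t+1+\ell\big)/n,\qquad |\ell|\le m_t .
\]
For $z\in\{x,y\}$, the discrete Fourier transform (DFT) and the smoothed periodogram are
\[
 d_z(f)=\frac1{\sqrt n}\sum_{t=1}^n z(t)e^{-\iota2\pi f(t-1)},\qquad
 \hat S_{zk}=\frac1K\sum_{|\ell|\le m_t}d_z(f_{k,\ell})\,d_z^H(f_{k,\ell}).
\]
Let $R_z(h)=\E\{z(t+h)z^\top(t)\}$, $S_z(f)=\sum_hR_z(h)e^{-\iota2\pi fh}$ and $S_{zk}=S_z(f_{k,0})$. The target is the tuple $\Dt$ with $\Dt_k=S_{yk}^{-1}-S_{xk}^{-1}$.

\subsection{Model Assumptions}
The model is that of \cite[Sec.\ III]{Tugnait25}. For $z\in\{x,y\}$ and $k\in[M]$:
\begin{itemize}
\item[(A1)] The series $z(t)$ is centered, stationary and Gaussian, the entries of $R_z(h)$ are absolutely summable in $h$, and $S_z(f)\succ0$ for all $f$.
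\item[(A2)] $S_z(f_{k,\ell})=S_{zk}$ for $|\ell|\le m_t$.
\item[(A3)] The $K$ vectors $d_z(f_{k,\ell})$ are independent, centered, proper complex Gaussian, with covariance $S_{zk}$.
\end{itemize}
Assumption (A3) has no label in \cite{Tugnait25}. It is drawn there from the large-$n$ law of the DFT \cite[Theorem 4.4.1]{Brillinger} and is then treated as exact. We return to this convention in Remark 3.

\section{Penalized D-Trace Loss}\label{PL}
The estimator $\hat\Delta$ analyzed in \cite{Tugnait25} minimizes, over all tuples $X$,
\begin{equation}\label{F}
 F(X)=\hat L(X)+P(X),\qquad P(X)=\sum_{i,j=1}^p\lambda_{ij}\|X^{(ij)}\|,
\end{equation}
where
\begin{equation}\label{loss}
 \hat L(X)=\sum_{k=1}^M\Big[\tr\big(\hat S_{xk}X_k\hat S_{yk}X_k^H\big)
 -2\,\mathrm{Re}\tr\big((\hat S_{xk}-\hat S_{yk})X_k^H\big)\Big].
\end{equation}
The first trace equals $\|\hat S_{xk}^{1/2}X_k\hat S_{yk}^{1/2}\|_F^2$, so $F$ is convex.

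For the lasso, $\lambda_{ij}=\lambda>0$, and we set $B=1$. For the log-sum penalty with parameter $\epsilon>0$, linearized at an initial guess $\bar\Delta$, the weights are $\lambda_{ij}=\lambda\epsilon/(\epsilon+\|\bar\Delta^{(ij)}\|)$, and we set $B=1+\max_{i,j}\|\bar\Delta^{(ij)}\|/\epsilon$. All we use about the weights is that
\begin{equation}\label{weights}
 \lambda/B\le\lambda_{ij}\le\lambda .
\end{equation}

\section{Theoretical Analysis}\label{TA}
Let $\mathcal{E}$ be the set of $(i,j)\in[p]\times[p]$ with $[S_y^{-1}(f)-S_x^{-1}(f)]_{ij}\not\equiv0$, and let $s=|\mathcal{E}|$. Fix $\tau>2$. With $f$ ranging over $[0,0.5]$, define
\begin{align*}
 \sigma&=\max_{z,f}\|S_z(f)\|_\infty, &
 B_d&=\max_f\|S_y^{-1}(f)-S_x^{-1}(f)\|_\infty,\\
 \phi&=\min_f\phi_{\min}(S_x(f))\,\phi_{\min}(S_y(f))>0, &
 \rho&=\sqrt{2\ln(16p^\tau M)/K}.
\end{align*}
All of these quantities may depend on $n$.

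\medskip\noindent
{\it Theorem 1}. Assume (A1)--(A3) and $\rho<1$. With probability at least $1-1/p^{\tau-2}$, the following holds simultaneously for all $\lambda$ and $\bar\Delta$. If
\begin{equation}\label{hyp}
 \lambda\ge20B\sqrt M\,(6\sigma B_ds+4)\,\sigma\rho
 \qquad\text{and}\qquad
 120B^2s\sigma^2\rho\le\phi,
\end{equation}
then $F$ has a minimizer, and every minimizer $\hat\Delta$ satisfies
\begin{equation}\label{bound}
 \|\hat\Delta-\Dt\|_F\le\frac{2\sqrt s\,\lambda}{\phi}.
\end{equation}
In particular, the initial guess $\bar\Delta$ may be computed from the same data.

\medskip\noindent
{\it Remark 1. Comparison With \cite[Theorem 1]{Tugnait25}}. In the notation of \cite{Tugnait25}, $B=B_{\rm init}$, $\phi=\phi^\diamond_{\min}$ and $80\sigma\rho=C_0\sqrt{\ln(p)/K}$. Also $\sigma=B_{xy}=\sigma_{xy}$, because a positive-definite matrix has its largest entry on the diagonal. The inequalities defining the sample sizes $N_1$ and $N_2$ there are $\rho<1$ and $6400\sigma\rho^2<1$. The condition on $\lambda$ and the inequality defining $N_3$ are
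\begin{equation}\label{old}
 \lambda\ge160B\sqrt M\,(6\sigma B_ds+4)\,\sigma\rho
 \qquad\text{and}\qquad
 61440\,MB^2s\sigma^2\rho\le\phi .
\end{equation}
The conclusion there is an error of at most $4\sqrt s\,\lambda/\phi$, with probability greater than $1-2/p^{\tau-2}$. Since (\ref{old}) implies (\ref{hyp}), Theorem 1 contains that result for both penalties, and $N_2$ is not needed. This remains true if the edges in \cite{Tugnait25} are counted as unordered pairs, since the constants absorb a factor of two in $s$. $\;\Box$

\medskip\noindent
{\it Remark 2. Convergence Rate}. Suppose that $s\ge1$, that $B$, $B_d$, $\sigma$ and $1/\phi$ are bounded, and that $\lambda$ equals its lower bound in (\ref{hyp}). Then the right side of (\ref{bound}) is $O\big(s^{3/2}\sqrt{M\ln(pM)/K}\big)$. The second condition in (\ref{hyp}) asks for $K$ of order at least $s^2\ln(pM)$, which eventually holds whenever this rate tends to zero. Its counterpart in (\ref{old}) asks for order $M^2s^2\ln(pM)$. $\;\Box$

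\medskip\noindent
{\it Remark 3. The DFT Model}. Assumptions (A1)--(A2) do not control the finite-sample bias of the periodogram, and they alone cannot yield the bound of \cite{Tugnait25}. However, (A3) can be replaced by the bias condition
\begin{equation}\label{bias}
 \beta:=\max_{z,i,j}\sum_h\min(1,|h|/n)\,\big|[R_z(h)]_{ij}\big|\le28\sigma\rho .
\end{equation}
Theorem 1 then holds for the exact law of the time series, with (\ref{old}) in place of (\ref{hyp}). Both statements are proved in Appendix \ref{appB}. $\;\Box$

\medskip
Graph recovery follows by thresholding, as in \cite{FuDGE} and \cite[Theorem 2]{Tugnait25}. Let $\nu$ be the smallest nonzero value of $\|(\Dt)^{(ij)}\|$.

\medskip\noindent
{\it Theorem 2}. Under the conditions of Theorem 1, including (\ref{hyp}), suppose that $4\sqrt s\,\lambda/\phi<\nu$. Then, with probability at least $1-1/p^{\tau-2}$,
\[
 \{(i,j):\|\hat\Delta^{(ij)}\|>\nu/2\}=\{(i,j):(\Dt)^{(ij)}\ne0\}.
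\]

\section{Conclusion}
The error bound of \cite{Tugnait25} follows from an exponential tail bound, one comparison of the sample and population losses, and convexity. Like the original proof, ours concerns the convex objective (\ref{F}) and needs positive weights. It therefore does not cover the linearized SCAD penalty, whose weights can vanish.

\appendices
\section{Technical Lemmas and Proofs of Theorems 1 and 2}\label{appA}

\noindent
{\it Lemma 1}. Assume (A1)--(A3) and $\rho<1$. With probability at least $1-1/p^{\tau-2}$,
\[
 \max_{z,k}\|\hat S_{zk}-S_{zk}\|_\infty\le3\sigma\rho .
\]
{\it Proof}. If $\xi$ is exponential with mean one and $|t|\le1/2$, then
\begin{equation}\label{mgf}
 \ln\E\,e^{t(\xi-1)}=-t-\ln(1-t)=\sum_{m\ge2}\frac{t^m}{m}\le t^2 .
\end{equation}
Let $\bar\xi$ be the average of $K$ independent copies of $\xi$. The Chernoff bound with $t=\pm\rho/2$ gives
\[
 \Pr\big(|\bar\xi-1|>3\rho/2\big)\le2e^{K(\rho^2/4-3\rho^2/4)}=\frac1{8p^\tau M}.
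\]
Fix $z,k,i,j$, and write $S=S_{zk}$ and $\hat S=\hat S_{zk}$. For $\omega\in\{\pm1,\pm\iota\}$, let $v_\omega=e_i+\omega e_j$. The squared modulus of a centered proper complex Gaussian variable is exponential. Hence, by (A3), $v_\omega^H\hat Sv_\omega$ has the law of $(v_\omega^HSv_\omega)\,\bar\xi$. There are $8p^2M$ choices of $(z,k,i,j,\omega)$, so with the stated probability all of them satisfy
\[
 |v_\omega^H(\hat S-S)v_\omega|\le\tfrac32\rho\;v_\omega^HSv_\omega .
\]
For any matrix $A$ we have $v_\omega^HAv_\omega=A_{ii}+A_{jj}+\omega A_{ij}+\omega^*A_{ji}$, also when $i=j$, and therefore
\begin{equation}\label{polar}
 A_{ij}=\frac14\sum_\omega\omega^*\,v_\omega^HAv_\omega .
\end{equation}
It follows that
\[
 |[\hat S-S]_{ij}|\le\tfrac38\rho\sum_\omega v_\omega^HSv_\omega
 =\tfrac32\rho\,(S_{ii}+S_{jj})\le3\sigma\rho.\qquad\blacksquare
\]

The second lemma is deterministic.

\medskip\noindent
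{\it Lemma 2}. Suppose that $\max_{z,k}\|\hat S_{zk}-S_{zk}\|_\infty\le\delta$ for some $\delta>0$, and put $\eta=\delta(2\sigma+\delta)$. If
\begin{equation}\label{det}
 \lambda\ge8B\sqrt M\,(\eta B_ds+2\delta)\qquad\text{and}\qquad 8B^2s\eta<\phi,
\end{equation}
then $F$ has a minimizer, and every minimizer satisfies (\ref{bound}).

\smallskip\noindent
{\it Proof}. Put $\mu=\lambda/B$, $r=\mu/(4\eta)$ and $G(U)=F(\Dt+U)-F(\Dt)$. We claim that
\begin{equation}\label{key}
 G(U)\ge\phi\|U\|_F^2-2\lambda\sqrt s\,\|U\|_F+\frac\mu2\|U\|_g
 \qquad\text{whenever }\|U\|_g\le r .
\end{equation}
Let $L$ be the population loss, that is, (\ref{loss}) with $S_{zk}$ in place of $\hat S_{zk}$. Let $D=\hat L-L$, so that $F=L+P+D$. We bound the increments of these three terms.

Since $S_{xk}\Dt_kS_{yk}=S_{xk}-S_{yk}$, the terms linear in $U$ cancel in the increment of $L$. Thus
\begin{equation}\label{incL}
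 L(\Dt+U)-L(\Dt)=\sum_k\|S_{xk}^{1/2}U_kS_{yk}^{1/2}\|_F^2\ge\phi\|U\|_F^2 .
\end{equation}

By (\ref{weights}), the $(i,j)$ term of $P$ changes by at least $\mu\|U^{(ij)}\|$ if $(i,j)\notin\mathcal{E}$, and by at least $-\lambda\|U^{(ij)}\|\ge(\mu-2\lambda)\|U^{(ij)}\|$ if $(i,j)\in\mathcal{E}$. The Cauchy--Schwarz inequality over $\mathcal{E}$ gives
\begin{equation}\label{incP}
 P(\Dt+U)-P(\Dt)\ge\mu\|U\|_g-2\lambda\sqrt s\,\|U\|_F .
\end{equation}

Writing out the traces in (\ref{loss}), we have
\[
 D(X)=\sum_{k,a,b,i,j}q_{kabij}\,[X_k]_{ab}[X_k]_{ij}^*-2\,\mathrm{Re}\sum_{k,i,j}c_{kij}\,[X_k]_{ij}^* ,
\]
where $q_{kabij}=[\hat S_{xk}]_{ia}[\hat S_{yk}]_{bj}-[S_{xk}]_{ia}[S_{yk}]_{bj}$ and $c_{kij}=[(\hat S_{xk}-S_{xk})-(\hat S_{yk}-S_{yk})]_{ij}$. These coefficients satisfy $|q_{kabij}|\le\eta$ and $|c_{kij}|\le2\delta$. Substitute $X=\Dt+U$ and apply the Cauchy--Schwarz inequality to each sum over $k$:
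\begin{equation}\label{incD}
 |D(\Dt+U)-D(\Dt)|\le\Big(2\eta\|\Dt\|_g+4\delta\sqrt M+\eta\|U\|_g\Big)\|U\|_g\le\frac\mu2\|U\|_g .
\end{equation}
In the last step, the first two terms in parentheses total at most $\mu/4$, by (\ref{det}) and $\|\Dt\|_g\le s\sqrt MB_d$. The third is at most $\eta r=\mu/4$. Together, (\ref{incL})--(\ref{incD}) prove (\ref{key}).

On the sphere $\|U\|_g=r$, completing the square in (\ref{key}) and using (\ref{det}) gives
\[
 G(U)\ge-\frac{\lambda^2s}{\phi}+\frac{\lambda^2}{8B^2\eta}>0 .
\]
Since $G$ is convex and $G(0)=0$, it is also positive everywhere outside this sphere. Hence $G$ attains its minimum, and every minimizer $U$ lies in the compact ball $\|U\|_g\le r$. For such $U$ we have $G(U)\le0$, so (\ref{key}) yields $\phi\|U\|_F^2\le2\lambda\sqrt s\,\|U\|_F$. This is (\ref{bound}). $\quad\blacksquare$

\medskip\noindent
{\it Proof of Theorem 1}. The event of Lemma 1 does not involve $\lambda$ or $\bar\Delta$. On this event take $\delta=3\sigma\rho$. Since $\rho<1$, we have $\eta<15\sigma^2\rho$. Thus (\ref{hyp}) implies (\ref{det}), and Lemma 2 applies. $\quad\blacksquare$

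\medskip\noindent
{\it Proof of Theorem 2}. By (\ref{bound}), each $\|\hat\Delta^{(ij)}\|$ differs by less than $\nu/2$ from $\|(\Dt)^{(ij)}\|$, which is either zero or at least $\nu$. $\quad\blacksquare$

\section{Derivation of Remark 3}\label{appB}

\noindent
{\it (A1)--(A2) alone do not suffice}. Take the lasso with $p=2$, $\tau=4$ and $n=4K$, so that $M=1$. With independent standard Gaussian white noises $w$ and $w'$, let
\[
 x(t)=w(t)+\tfrac12w(t-n),\qquad y(t)=w'(t)-\tfrac12w'(t-n).
\]
At all multiples of $1/n$ the PSDs equal $\frac94I$ and $\frac14I$, so (A1)--(A2) hold and $\Dt_1=\frac{32}9I$. On $t\in[n]$, both series are white with covariance $\frac54I$. Exchanging $x$ and $y$ thus reverses the sign of $\Dt$ and leaves the law of the data unchanged. In both cases $\sigma=9/4$, $\phi=9/16$, $B_d=32/9$ and $s=2$. With the smallest $\lambda$ allowed by (\ref{old}), the error bound tends to zero as $K\to\infty$. For large $K$ it cannot hold around both $\Dt$ and $-\Dt$ with probability greater than $1-2/p^{\tau-2}=1/2$.

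\medskip\noindent
{\it Replacing (A3) by (\ref{bias})}. Only Lemma 1 has to change. We separate bias from fluctuation, as in \cite{Sun}. Since
\[
 \E\,d_z(f)d_z^H(f)=\sum_{|h|<n}(1-|h|/n)R_z(h)e^{-\iota2\pi fh},
\]
assumption (A2) gives $\|\E\hat S_{zk}-S_{zk}\|_\infty\le\beta$.

The scalar series $v_\omega^Hz(t)$ has PSD at most $4\sigma$, so its $n\times n$ covariance matrix has eigenvalues at most $4\sigma$. The DFT is unitary. Hence the vector $\zeta=(v_\omega^Hd_z(f_{k,\ell}))_\ell\in\mathbb{C}^K$ satisfies $\E(\mathrm{Re}\,c^H\zeta)^2\le\E|c^H\zeta|^2\le4\sigma\|c\|^2$ for all $c\in\mathbb{C}^K$. Diagonalizing the covariance of the Gaussian vector $(\mathrm{Re}\,\zeta,\mathrm{Im}\,\zeta)$ shows that $v_\omega^H\hat S_{zk}v_\omega=\|\zeta\|^2/K$ has the law of
\[
 \frac{4\sigma}K\sum_{m=1}^{2K}a_mg_m^2,\qquad 0\le a_m\le1,
\]
with independent standard real Gaussian $g_m$. By (\ref{mgf}), $\ln\E\,e^{t(g_m^2-1)}=\frac12(-2t-\ln(1-2t))\le2t^2$ for $|t|\le1/4$. The Chernoff bound with $t=\pm\rho/4$ gives
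\[
 \Pr\Big(\Big|\sum_ma_m(g_m^2-1)\Big|>3K\rho\Big)\le2e^{K(\rho^2/4-3\rho^2/4)}=\frac1{8p^\tau M}.
\]
By the union bound and (\ref{polar}), $\max_{z,k}\|\hat S_{zk}-\E\hat S_{zk}\|_\infty\le12\sigma\rho$ with probability at least $1-1/p^{\tau-2}$. On this event, (\ref{bias}) allows $\delta=40\sigma\rho$ in Lemma 2.

If $s\ge1$, then (\ref{old}) and $\phi\le\sigma^2$ give $\delta\le\sigma$. So $\eta\le120\sigma^2\rho$, and (\ref{old}) implies (\ref{det}). If $s=0$, then $\eta$ drops out of (\ref{det}) and the implication is immediate. Lemma 2 now gives (\ref{bound}). $\quad\blacksquare$

\begin{thebibliography}{99}
\bibitem{Dahlhaus} R. Dahlhaus, ``Graphical interaction models for multivariate time series,'' {\em Metrika}, vol. 51, pp. 157--172, 2000.
\bibitem{Tugnait25} J. K. Tugnait, ``Learning conditional independence differential graphs from time-dependent data,'' arXiv:2512.06960, 2025.
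\bibitem{ZhangZou} T. Zhang and H. Zou, ``Sparse precision matrix estimation via lasso penalized D-trace loss,'' {\em Biometrika}, vol. 101, pp. 103--120, 2014.
\bibitem{Yuan} H. Yuan, R. Xi, C. Chen and M. Deng, ``Differential network analysis via lasso penalized D-trace loss,'' {\em Biometrika}, vol. 104, pp. 755--770, 2017.
\bibitem{Negahban} S. N. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu, ``A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers,'' {\em Statist. Sci.}, vol. 27, pp. 538--557, 2012.
\bibitem{Tugnait22} J. K. Tugnait, ``On sparse high-dimensional graphical model learning for dependent time series,'' {\em Signal Process.}, vol. 197, 2022; arXiv:2111.07897.
\bibitem{FuDGE} B. Zhao, Y. S. Wang and M. Kolar, ``FuDGE: A method to estimate a functional differential graph in a high-dimensional setting,'' {\em J. Mach. Learn. Res.}, vol. 23, 2022.
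\bibitem{Tugnait24} J. K. Tugnait, ``Learning high-dimensional differential graphs from multi-attribute data,'' {\em IEEE Trans. Signal Process.}, vol. 72, 2024; arXiv:2312.03761.
\bibitem{Hellstern24} M. Hellstern, B. Kim, Z. Harchaoui and A. Shojaie, ``Spectral differential network analysis for high-dimensional time series,'' arXiv:2412.07905, 2024.
\bibitem{Hellstern26} M. Hellstern, B. Kim and A. Shojaie, ``Assumption-lean inference for spectral differential network analysis of high-dimensional time series,'' arXiv:2609.13609, 2026.
\bibitem{Zhao26} T. Zhao, ``Restricted eigenvalues and max-norm bounds for normal-score correlation matrices,'' arXiv:2612.30003, 2026.
\bibitem{vdGB} S. A. van de Geer and P. B\"uhlmann, ``On the conditions used to prove oracle results for the Lasso,'' {\em Electron. J. Statist.}, vol. 3, pp. 1360--1392, 2009.
\bibitem{vdG} S. A. van de Geer, ``High-dimensional generalized linear models and the lasso,'' {\em Ann. Statist.}, vol. 36, pp. 614--645, 2008.
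\bibitem{Rothman} A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu, ``Sparse permutation invariant covariance estimation,'' {\em Electron. J. Statist.}, vol. 2, pp. 494--515, 2008.
\bibitem{BickelLevina} P. J. Bickel and E. Levina, ``Regularized estimation of large covariance matrices,'' {\em Ann. Statist.}, vol. 36, pp. 199--227, 2008.
\bibitem{Ravikumar} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu, ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' {\em Electron. J. Statist.}, vol. 5, pp. 935--980, 2011.
\bibitem{Sun} Y. Sun, Y. Li, A. Kuceyeski and S. Basu, ``Large spectral density matrix estimation by thresholding,'' arXiv:1812.00532, 2018.
\bibitem{Brillinger} D. R. Brillinger, {\em Time Series: Data Analysis and Theory}. Philadelphia: SIAM, 2001.
\end{thebibliography}

\end{document}
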